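# A SHORT CONVERGENCE PROOF FOR NONSMOOTH NEWTON METHODS FOR BOX–CONSTRAINED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Gräser and Kornhuber for their damped nonsmooth Newton methods. The setting is a uniquely solvable saddle point problem with a strictly convex quadratic energy and box constraints. One exact expansion of the dual functional yields global R-linear convergence of the exact method and of sufficiently accurate inexact versions, without strong convexity of the dual. It also yields finite termination of the exact method without nondegeneracy, provided that the truncated Schur complement at the solution is positive definite, backtracking starts from the unit step, and the Armijo parameter is at most $1/2$. A step size condition of this kind is left implicit in the original statement and cannot be omitted.

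## 1. Introduction

This note is concerned with the inclusion

$$
u^*\in\mathbb R^n,\ w^*\in\mathbb R^m:\qquad
\begin{pmatrix} A+\partial I_K & B^T\\ B&-C\end{pmatrix}
\begin{pmatrix}u^*\\ w^*\end{pmatrix}\ni\begin{pmatrix}f\\ g\end{pmatrix},
\tag{1.1}
$$

where $A$ is symmetric positive definite (s.p.d.), $C$ is symmetric positive semidefinite, and $I_K$ is the indicator functional of a box $K$. The solution is assumed to exist and to be unique. Discretized optimal control problems and Cahn–Hilliard equations with an obstacle potential are typical examples.

Gräser and Kornhuber [7] eliminate $u$ and apply a nonsmooth Newton method with Armijo damping to the resulting convex dual functional $h$. Their main result consists of [7, Theorems 4.1–4.3]. It asserts global convergence of the exact and inexact iterations, a linear rate if $h$ is strongly convex, and finite termination at a nondegenerate solution with a positive definite truncated Schur complement. Their proof obtains $\nabla h$ from conjugate duality and convergence from a subsequence argument. Strong convexity and termination rest on an explicit piecewise description of $(A+\partial I_K)^{-1}$, and the convexity estimates on the pieces are joined by a maximum principle.

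The method has been extended to multicomponent phase field systems [8]. For strongly convex duals in Hilbert space, Wachsmuth [15] proves global and superlinear convergence by means of second-order semismoothness. Finite Newton methods for piecewise linear or quadratic problems are older (cf., e.g., [5, 11]). The shortest route to the above assertions that we know from the literature combines several general theorems:

- differentiability of the dual and piecewise affinity of polyhedral projections,
- Li's growth estimate for convex piecewise quadratic functions [10],
- the exact local linearization of Han and Sun [9],
- Facchinei's theorem on the acceptance of unit steps [4].

Recent analyses of related algorithms likewise import growth or error bound theorems (cf. [3, Section 2] and [2, Section 3.2]).

The proof below needs none of these results. We expand the quadratic Lagrange functional *before* eliminating $u$. The Taylor remainder of $h$ then appears as a maximum over feasible increments. Dropping the constraints bounds it from above, and inserting an increment bounds it from below. Near the solution, continuity alone shows that the maximizing increment solves the linear system behind the Newton step. This one observation gives both quadratic growth and finite termination.

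The ingredients have precedents. Exact second-order expansions of piecewise quadratic functions appear in [14, Proposition 13.9] and, for a special case of (1.1), in [6]. The identity for $H$ in Lemma 2.2 is an instance of the linearization in [9]. The treatment of Armijo steps is classical [1, 12], the passage from a gradient inequality to a linear rate is due to Polyak [13], and the estimate for inexact directions is that of [7]. The contribution of this note is the short common derivation.

As a by-product, the linear rate holds without strong convexity, and termination holds without nondegeneracy. One point of [7] has to be made precise. Its termination argument takes a unit step, while the Armijo parameters are only required to be suitably selected. We prove that backtracking from the unit step with parameter $\delta\le 1/2$ is suitable. For unrestricted parameters the termination claim is false (Example 5.1).

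Section 2 contains the expansion and its consequences, and Section 3 treats Armijo damping. The convergence theorems follow in Section 4. Section 5 shows by examples why the conditions for termination are needed.

## 2. The dual problem

**2.1. Assumptions and notation.** Throughout, we assume the following.

- **(A1)** $A\in\mathbb R^{n,n}$ is s.p.d., and $K=\{v\in\mathbb R^n\mid a\le v\le b\}$ with $-\infty\le a_i<b_i\le\infty$ for all $i\in N=\{1,\dots,n\}$.
- **(A2)** $B\in\mathbb R^{m,n}$, and $C\in\mathbb R^{m,m}$ is symmetric positive semidefinite.
- **(A3)** Problem (1.1) has exactly one solution $(u^*,w^*)$.

These are the hypotheses of [7, Section 4], without the normalization $a<0<b$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$. For a fixed s.p.d. matrix $M\in\mathbb R^{m,m}$ we set $\|w\|^2=\langle Mw,w\rangle$ and $\|y\|_*^2=\langle M^{-1}y,y\rangle$, so that $|\langle y,w\rangle|\le\|y\|_*\|w\|$. Symmetric matrices are ordered as quadratic forms.

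Consider the Lagrange functional

$$
\mathcal L(v,w)=\tfrac12\langle Av,v\rangle-\langle f,v\rangle+\langle Bv-g,w\rangle-\tfrac12\langle Cw,w\rangle .
$$

Let $u(w)$ be the unique minimizer of $\mathcal L(\cdot,w)$ on $K$, and put

$$
h(w)=-\mathcal L(u(w),w),\qquad \lambda(w)=f-B^Tw-Au(w),\qquad H(w)=Cw+g-Bu(w).
$$

The functional $h=\max_{v\in K}\bigl(-\mathcal L(v,\cdot)\bigr)$ is convex, as a maximum of convex functions. The point $u(w)\in K$ is characterized by

$$
\langle\lambda(w),v-u(w)\rangle\le0\qquad\forall v\in K. \tag{2.1}
$$

This is the first row of (1.1), and the second row is $H(w)=0$. Hence $w^*$ is the only zero of the nonlinear Schur complement $H$. Moreover, (2.1) shows that $\lambda_i(w)=0$ on the *inactive set*

$$
J(w)=\{i\in N\mid a_i<u_i(w)<b_i\}.
$$

Adding (2.1) at $w$ with $v=u(z)$ to (2.1) at $z$ with $v=u(w)$ gives $\langle Ax,x\rangle\le\langle B^T(z-w),x\rangle$ for $x=u(w)-u(z)$. Thus $u$ is Lipschitz continuous, and $\lambda$ and $h$ are continuous.

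For $J\subset N$, the *truncated Schur complement* is

$$
S_J=B_JA_{JJ}^{-1}B_J^T+C,\qquad S_\emptyset=C .
$$

Here $B_J$ consists of the columns of $B$ indexed by $J$, and $A_{JJ}$ is the corresponding principal submatrix. For $J=J(w)$, this is the matrix called $S(c(w))$ in [7]. It can be described through the quadratic part of $-\mathcal L$,

$$
Q(x,d)=\tfrac12\langle Cd,d\rangle-\langle Bx,d\rangle-\tfrac12\langle Ax,x\rangle .
$$

On $V_J=\{x\in\mathbb R^n\mid x_i=0\ \forall i\notin J\}$, the strictly concave function $Q(\cdot,d)$ has a unique maximizer $x$, characterized by

$$
x\in V_J,\qquad Ax+B^Td\perp V_J. \tag{2.2}
$$

Then $x_J=-A_{JJ}^{-1}B_J^Td$ and $\langle Ax,x\rangle=-\langle Bx,d\rangle$, whence

$$
S_Jd=Cd-Bx,\qquad \tfrac12\langle S_Jd,d\rangle=Q(x,d)=\max_{V_J}Q(\cdot,d). \tag{2.3}
$$

In particular, $0\le S_J\le S_{J'}$ whenever $J\subset J'$. We fix $L>0$ with $S_N\le LM$.

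**2.2. An exact expansion and quadratic growth.** The whole analysis is based on the following formula.

**Lemma 2.1.** *For all $w,d\in\mathbb R^m$,*

$$
h(w+d)-h(w)-\langle H(w),d\rangle=\max_{x\in K-u(w)}\bigl\{Q(x,d)+\langle\lambda(w),x\rangle\bigr\}, \tag{2.4}
$$

*and the maximum is attained at $x=u(w+d)-u(w)$. Consequently,*

$$
0\le h(w+d)-h(w)-\langle H(w),d\rangle\le\tfrac L2\|d\|^2. \tag{2.5}
$$

*Proof.* Multiplying out gives

$$
-\mathcal L(u(w)+x,w+d)=h(w)+\langle H(w),d\rangle+\langle\lambda(w),x\rangle+Q(x,d).
$$

Maximization over $u(w)+x\in K$ proves the first assertion. For the lower bound in (2.5), insert $x=0$. For the upper bound, use $\langle\lambda(w),x\rangle\le0$ from (2.1) and $Q(x,d)\le\frac12\langle S_Nd,d\rangle$ from (2.3). $\square$

We write $E(w)=h(w)-h(w^*)$, which is nonnegative by (2.5). Near $w^*$, the expansion can be evaluated exactly.

**Lemma 2.2.** *There is $r>0$ such that every $w=w^*+e$ with $\|e\|\le r$ satisfies*

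$$
J(w)\supset J(w^*),\qquad H(w)=S_{J(w)}e,\qquad E(w)=\tfrac12\langle H(w),e\rangle, \tag{2.6}
$$

*and*

$$
E(w^*+te)\ge t^2E(w)\qquad\forall t\in[0,1]. \tag{2.7}
$$

*Proof.* Put $\lambda^*=\lambda(w^*)$. Consider those of the finitely many strict inequalities $a_i<u_i^*$, $u_i^*<b_i$, $|\lambda_i^*|>0$ that are true. By continuity, there is $r>0$ such that they remain true for $u(w)$, $\lambda(w)$ whenever $\|e\|\le r$. In particular, $J=J(w)$ contains $J(w^*)$. Let $x=u(w)-u^*$.

- If $i\notin J$, then $u_i(w)$ equals one of its bounds. By the choice of $r$, $u_i^*$ equals the same bound, so $x_i=0$.
- If $i\in J$, then $\lambda_i(w)=0$. By the choice of $r$, also $\lambda_i^*=0$.

Hence $x\in V_J$, and both $\lambda^*$ and $\lambda(w)$ are orthogonal to $V_J$. Since $Ax+B^Te=\lambda^*-\lambda(w)$, the vector $x$ solves (2.2) with $d=e$. Now (2.3) gives

$$
S_Je=Ce-Bx=H(w)-H(w^*)=H(w).
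$$

As $\langle\lambda^*,x\rangle=0$, Lemma 2.1 at $w^*$ and (2.3) give $E(w)=Q(x,e)=\frac12\langle S_Je,e\rangle$. This proves (2.6). Finally, $u^*+tx\in K$ for $t\in[0,1]$, so (2.4) yields $E(w^*+te)\ge Q(tx,te)=t^2E(w)$. $\square$

The next estimate takes the place of strong convexity.

**Proposition 2.1.** *For every $E_0\ge 0$ there is $\mu>0$ such that*

$$
\mu\|w-w^*\|^2\le E(w)\le\mu^{-1}\|H(w)\|_*^2\qquad\text{whenever } E(w)\le E_0. \tag{2.8}
$$

*Proof.* On the sphere $\|w-w^*\|=r$ we have $S_{J(w)}(w-w^*)=H(w)\ne0$. Since $S_{J(w)}\ge0$, (2.6) gives $E(w)>0$. Hence $E$ has a minimum $\eta>0$ on this sphere.

Now let $E(w)\le E_0$ and write $w=w^*+te$ with $\|e\|=r$ and $t\ge0$. If $t\le1$, then $E(w)\ge\eta t^2$ by (2.7). If $t\ge1$, then $E(w)\ge\eta t$ by convexity, and therefore $E_0E(w)\ge\eta^2t^2$. The first inequality in (2.8) follows with $\mu=\eta^2/(r^2\max\{\eta,E_0\})$.

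The lower bound in (2.5) with $d=w^*-w$ then gives

$$
E(w)\le\langle H(w),w-w^*\rangle\le\|H(w)\|_*\sqrt{E(w)/\mu},
$$

which implies the second inequality. $\square$

**Remark 2.1.** If $h$ is strongly convex, the first inequality in (2.8), and with it the second, holds on all of $\mathbb R^m$ with a single $\mu$. The criterion for strong convexity in [7, Lemma 4.2] can also be read off from (2.4). Let $J_0=\{i\mid a_i=-\infty,\ b_i=\infty\}$, which is the smallest inactive set of a point of $K$. Every $x\in V_{J_0}$ is feasible in (2.4) and orthogonal to $\lambda(w)$. So (2.4) is at least $\frac12\langle S_{J_0}d,d\rangle$, and $h$ is strongly convex if $S_{J_0}$ is s.p.d., in particular if $C$ is.

## 3. Descent methods with Armijo damping

Starting from any $w^0\in\mathbb R^m$, let

$$
w^{\nu+1}=w^\nu+\rho^\nu p^\nu,\qquad\nu=0,1,\dots \tag{3.1}
$$

The iteration stops when $H(w^\nu)=0$, that is, when $w^\nu=w^*$. Conditions on step $\nu$ refer only to steps that are carried out. In this section the directions are assumed to satisfy

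$$
p^\nu\neq0,\qquad -\langle H(w^\nu),p^\nu\rangle\ge\theta\,\|H(w^\nu)\|_*\|p^\nu\| \tag{3.2}
$$

with a fixed $\theta>0$.

The step sizes are those of [7, Proposition 3.1]. Fix $\alpha>0$ and $\beta,\delta\in(0,1)$, and call $\rho>0$ *admissible* if

$$
h(w^\nu+\rho p^\nu)\le h(w^\nu)+\delta\rho\,\langle H(w^\nu),p^\nu\rangle. \tag{3.3}
$$

Choose any trial step

$$
\alpha_\nu\ge\alpha s_\nu,\qquad s_\nu=-\langle H(w^\nu),p^\nu\rangle/\|p^\nu\|^2>0, \tag{3.4}
$$

and let $\rho^\nu$ be the first admissible number among $\alpha_\nu,\ \alpha_\nu\beta,\ \alpha_\nu\beta^2,\dots$

**Proposition 3.1.** *Under condition (3.2), the step sizes are well defined, and there are $\mu>0$ and $q\in[0,1)$ such that all iterates satisfy*

$$
\mu\|w^\nu-w^*\|^2\le E(w^\nu)\le q^\nu E(w^0). \tag{3.5}
$$

*Proof.* We may assume $w^0\ne w^*$. By the upper bound in (2.5), every positive $\rho\le2(1-\delta)s_\nu/L$ is admissible. So backtracking ends, and either $\rho^\nu=\alpha_\nu$ or $\rho^\nu/\beta$ exceeds this threshold. In both cases

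$$
\rho^\nu\ge\kappa s_\nu,\qquad\kappa=\min\{\alpha,\ 2\beta(1-\delta)/L\}.
$$

From (3.3) and (3.2) we obtain

$$
E(w^\nu)-E(w^{\nu+1})\ge\delta\kappa\, s_\nu^2\|p^\nu\|^2\ge\delta\kappa\theta^2\|H(w^\nu)\|_*^2 .
$$

Thus $E(w^\nu)$ decreases, and Proposition 2.1 with $E_0=E(w^0)$ applies to every iterate. It gives the first inequality in (3.5), as well as $0\le E(w^{\nu+1})\le qE(w^\nu)$ with $q=1-\delta\kappa\theta^2\mu$. $\square$

## 4. Nonsmooth Newton methods

**4.1. Exact and inexact directions.** Let $P_J$ be the Euclidean orthogonal projection onto $\ker S_J$, so that $\widehat S_J=S_J+P_J$ is s.p.d. The Newton-like direction of Gräser and Kornhuber is

$$
d^\nu=-\widehat S_{J(w^\nu)}^{-1}H(w^\nu). \tag{4.1}
$$

There are finitely many sets $J$, so $\gamma M\le\widehat S_J\le\Gamma M$ holds for all of them with common constants $\gamma,\Gamma>0$. Hence $-\langle H(w^\nu),d^\nu\rangle$ is at least $\gamma\|d^\nu\|^2$ and at least $\Gamma^{-1}\|H(w^\nu)\|_*^2$. The geometric mean of these bounds gives

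$$
-\langle H(w^\nu),d^\nu\rangle\ge c_D\|H(w^\nu)\|_*\|d^\nu\| \tag{4.2}
$$

with $c_D=\sqrt{\gamma/\Gamma}$. In what follows, $c_D\in(0,1]$ may be any constant for which (4.2) holds.

The *inexact method* is (3.1) with the step sizes of Section 3 and directions satisfying

$$
\|p^\nu-d^\nu\|\le c\,\|p^\nu\|\qquad\text{for a fixed } c\in[0,c_D/2). \tag{4.3}
$$

The *exact method* is the case $p^\nu=d^\nu$. There $s_\nu\le\Gamma$, so the usual trial step $\alpha_\nu=1$ satisfies (3.4) with $\alpha=1/\Gamma$.

**4.2. Convergence results.** Both theorems are now short consequences of Sections 2 and 3.

**Theorem 4.1.** *Assume (A1)–(A3). For every $w^0\in\mathbb R^m$ and all Armijo parameters allowed in Section 3, the exact method and the inexact method (4.3) converge to $w^*$ with the linear estimate (3.5). If $h$ is strongly convex, in particular if $S_{J_0}$ is s.p.d., then $\mu$ and $q$ can be chosen independently of $w^0$.*

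*Proof.* If $w^\nu\ne w^*$, then $d^\nu\ne0$, and (4.3) forces $p^\nu\neq0$. It also gives $\|d^\nu\|\ge(1-c)\|p^\nu\|$. Together with (4.2), this yields

$$
-\langle H(w^\nu),p^\nu\rangle\ge\|H(w^\nu)\|_*\bigl(c_D\|d^\nu\|-c\|p^\nu\|\bigr)\ge(c_D-2c)\|H(w^\nu)\|_*\|p^\nu\|.
$$

So Proposition 3.1 applies with $\theta=c_D-2c$. Its constant $q$ depends on $w^0$ only through $\mu$, and the last assertion follows from Remark 2.1. $\square$

**Theorem 4.2.** *Assume (A1)–(A3), and let $S_{J(w^*)}$ be s.p.d. For every run of the exact method there is $\nu_0$ such that, in every step $\nu\ge\nu_0$ that is carried out,*

$$
w^\nu+d^\nu=w^*, \tag{4.4}
$$

*and $\rho=1$ is admissible if and only if $\delta\le1/2$. In particular, with $\alpha_\nu=1$ and $\delta\le1/2$, the method reaches $w^*$ after finitely many steps from every $w^0$.*

*Proof.* By Theorem 4.1 there is $\nu_0$ such that $e=w^\nu-w^*$ satisfies $\|e\|\le r$ for $\nu\ge\nu_0$. Then Lemma 2.2 gives $S_{J(w^\nu)}\ge S_{J(w^*)}$, so $S_{J(w^\nu)}$ is s.p.d. and equals $\widehat S_{J(w^\nu)}$. By (2.6), we conclude that $d^\nu=-e$ and

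$$
h(w^\nu+d^\nu)-h(w^\nu)=-E(w^\nu)=\tfrac12\langle H(w^\nu),d^\nu\rangle .
$$

The right-hand side is negative. Hence (3.3) holds for $\rho=1$ exactly when $\delta\le1/2$. $\square$

The three theorems of [7] are recovered as follows.

- In [7, Theorem 4.1], the truncated Schur complements of all active set configurations are s.p.d. Then (4.1) is the unmodified Newton direction and $S_{J_0}$ is s.p.d. Theorem 4.1 gives linear convergence at a rate independent of $w^0$, and Theorem 4.2 gives termination.
- The convergence statement of [7, Theorem 4.2] is the exact case of Theorem 4.1, now with a rate. Its termination statement is covered by Theorem 4.2.
- [7, Theorem 4.3] follows from the inexact case of Theorem 4.1.

The nondegeneracy condition of [7] is not used. The termination statements are understood with the step size condition of Theorem 4.2, to which we now turn.

## 5. Remarks on termination

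**5.1. Choice of the step size.** For arbitrary Armijo parameters, (4.4) gives

$$
w^{\nu+1}-w^*=(1-\rho^\nu)(w^\nu-w^*),\qquad\nu\ge\nu_0 .
$$

Under the hypotheses of Theorem 4.2, a run that is still going at step $\nu_0$ therefore terminates if and only if it takes a unit step then or later. This may fail even for linear problems.

**Example 5.1.** Let $n=m=1$, $K=\mathbb R$, $A=B=M=1$, and $C=f=g=0$. The problem is nondegenerate, and the only Schur complement that occurs equals $1$. We have $h(w)=w^2/2$ and $d^\nu=-w^\nu$, and $\rho$ is admissible exactly when $\rho\le2(1-\delta)$. If $\delta>1/2$, or if $\alpha_\nu=\alpha=1/2$, then $\rho^\nu<1$ for all $\nu$. No run with $w^0\ne0$ terminates.

By (4.4), the restriction on the parameters in Theorem 4.2 disappears if each step first tests whether $H(w^\nu+d^\nu)=0$ and stops at that point if so.

**5.2. Singular Schur complements.** The definiteness of $S_{J(w^*)}$ cannot be dropped from Theorem 4.2. Under (A1)–(A3) alone, convergence may be merely linear, even with unit steps.

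**Example 5.2.** Let $z_1,z_2,z_3\in\mathbb R^2$ be Euclidean unit vectors with sum zero. Take $K=[0,\infty)^3$ and $B=-(z_1,z_2,z_3)$, let $A$ and $M$ be identity matrices, and let $C$, $f$, $g$ vanish. Then

$$
h(w)=\tfrac12\sum_{i=1}^3\max\{0,\langle z_i,w\rangle\}^2,\qquad w^*=0,\qquad S_{J(w^*)}=0 .
$$

Suppose that the numbers $\langle z_i,w^\nu\rangle$ are $s,0,-s$ in some order, with $s=\langle z_k,w^\nu\rangle>0$. Then $J(w^\nu)=\{k\}$, the matrix $\widehat S_{\{k\}}$ is the identity, and $d^\nu=-sz_k$. After a unit step, the three numbers are $0,\ s/2,\ -s/2$, and $h$ has decreased by $3s^2/8$. Since $\langle H(w^\nu),d^\nu\rangle=-s^2$, this step is admissible for $\delta\le3/8$. With such $\delta$ and $\alpha_\nu=1$, the error is halved in every subsequent step and never vanishes.
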